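# A Square-Root Law for RMSProp: Gains and Limits of Full-Matrix Preconditioning on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

RMSProp and Adam multiply the gradient by the inverse square root of a running second moment. This is usually described as preconditioning, but on general convex problems it has not been shown to improve the rate of gradient descent. We determine the improvement for full-matrix RMSProp with exact gradients and clipping of gradient spikes. In dimension $d$, the last iterate has error $\varepsilon$ after $\tilde O(d^2GD/\varepsilon)$ steps on every $G$-Lipschitz convex function, and after $\tilde O(d^2\sqrt{LD^2/\varepsilon})$ steps on every $L$-smooth convex function, where $D$ is the diameter of the initial sublevel set. Under strong convexity or quadratic growth with condition number $\kappa$, it needs $\tilde O(d^2\sqrt\kappa)$ steps. Each exponent is half that of gradient descent, although the method has no momentum and no good fixed preconditioner is assumed to exist. Already in dimension two, no nonincreasing learning-rate schedule with a bounded first step improves these exponents, with or without clipping. Finally, the gain is lost on Lipschitz problems if the preconditioner is diagonal, and on smooth problems if the method is replaced by AdaGrad.

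## 1 Introduction

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010), RMSProp (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015) rescale their updates by $V^{-1/2}$, where $V$ is built from past gradients. In the full-matrix form, $V$ is a sum or a moving average of outer products $gg^\top$. Shampoo (Gupta et al., 2018) and GGT (Agarwal et al., 2019) were designed to approximate this form at lower cost. A common justification for all of these methods is that $V^{-1/2}$ counteracts ill-conditioning.

Convex theory has given this explanation little support. The standard guarantees have the same order as those of gradient descent (GD): $1/\sqrt T$ for Lipschitz functions, $1/T$ for smooth functions, and an iteration count at least linear in $\kappa$ under strong convexity (Duchi et al., 2011; Levy et al., 2018; Xie et al., 2020). Faster rates have been obtained by adding Nesterov momentum (Levy et al., 2018; Kovalev, 2026). Xie et al. (2025) observe that the best bounds for full-matrix AdaGrad are no better than those for a single adaptive scalar. Kunstner et al. (2023) note that standard adaptive methods are not guaranteed to improve the rate even when a good diagonal preconditioner exists.

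Das et al. (2024) pose the question directly: by how much can the second-moment preconditioner improve the dependence on $\kappa$? For a momentum-free variant of Adam, they prove $\tilde O(\min\{d,\kappa\})$ iterations on diagonal quadratics and $\tilde O(\min\{d^{3/2}\sqrt\kappa,\kappa\})$ on diagonally dominant ones. Their extension beyond quadratics needs coordinate-wise smoothness and a modified Polyak–Łojasiewicz condition. To our knowledge, no improvement in the exponent was known for general convex functions.

We answer the question for full-matrix RMSProp with one safeguard: a gradient that would produce an unusually long step is scaled down before it is used. The answer is best stated in terms of a sublevel set at height $\ell$ above the minimum. If this set has diameter $D$ and nearby gradients have norm at most $G$, call $A=GD/\ell$ its *aspect ratio*. The classical analysis of GD halves the error in $O(A^2)$ steps. We show that RMSProp does so in $\tilde O(d^2A)$ steps, and that linear dependence on $A$ is unavoidable.

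**Contributions.**

- **Halving the error (Section 3.1).** On any convex function with bounded sublevel sets, $\tilde O(d^2A)$ steps halve the error of the last iterate (Theorem 1). The method uses no projection, averaging, restart or function value.
- **Convergence rates (Section 3.2).** In fixed dimension, a constant learning rate gives error $\tilde O(1/T)$ on Lipschitz functions and $\tilde O(1/T^2)$ on smooth functions. Step decay gives $\tilde O(\sqrt\kappa)$ iterations under quadratic growth (Theorem 2).
- **Matching lower bounds (Section 4.1).** All three exponents are optimal in dimension two over nonincreasing schedules with a bounded first step, for every forgetting rate and clipping threshold (Theorem 3).
- **Diagonal and cumulative preconditioners (Section 4.2).** Diagonal RMSProp has worst-case error $\tilde\Omega(1/\sqrt T)$ on Lipschitz functions, and AdaGrad needs $\Omega(\kappa)$ steps on smooth strongly convex ones (Propositions 1 and 2).

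**Related work.** Adafactor (Shazeer and Stern, 2018) caps the length of the update, and SPAM (Huang et al., 2025) clips gradient entries relative to their second moments. Our safeguard is a full-matrix version of these ideas. The analysis of Adam by Défossez et al. (2022) uses a forgetting rate of order $1/T$, as we do, but a learning rate of order $1/\sqrt T$; ours is of order $1/T$. Cohen et al. (2025) argue through a heuristic continuous-time model that the oscillations of RMSProp let it adapt to curvature.

The closest algorithms outside machine learning are space dilation (Shor, 1970) and the ellipsoid method (Yudin and Nemirovski, 1976). They also make rank-one updates of controlled relative size, and our use of the determinant comes from their analysis. They step along $V^{-1}g$, however, and the ellipsoid method converges linearly in fixed dimension. Theorem 3 shows that RMSProp cannot match this under the schedules we consider. Our aim is to measure the effect of the square-root preconditioner, not to compete with cutting-plane methods.

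## 2 Notation and Setup

Let $f:\mathbb R^d\to\mathbb R$ be convex with a minimizer $x^\star$, normalized so that $f(x^\star)=0$. We write $S_\ell:=\{x:f(x)\le\ell\}$, $\|\cdot\|$ for the Euclidean norm, and $\|u\|_B^2:=u^\top Bu$. The function is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz, in which case $\|\nabla f\|^2\le2Lf$. It has *$\mu$-quadratic growth* if $f(x)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$, and we then set $\kappa:=L/\mu$. Strong convexity implies quadratic growth.

**The method.** The parameters are learning rates $\alpha_t>0$, a forgetting rate $\theta\in(0,1)$ (Adam's $1-\beta_2$), a damping level $\delta>0$ and a threshold $C\in[1,\infty]$. Unless stated otherwise, $V_0=\delta^2I$. Given any $g_t\in\partial f(x_t)$, the method computes

$$
\begin{aligned}
U_t&=(1-\theta)V_t+\theta\delta^2I, & h_t&=c_tg_t,\\
V_{t+1}&=U_t+\theta h_th_t^\top, & x_{t+1}&=x_t-\alpha_tV_{t+1}^{-1/2}h_t .
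\end{aligned}\tag{1}
$$

Here $c_t$ is the largest number in $(0,1]$ for which

$$
z_t:=\|V_{t+1}^{-1/2}h_t\|\le C .
$$

Thus $V_t-\delta^2I$ is the usual moving average, and step $t$ has length $\alpha_tz_t$. With $q_t:=g_t^\top U_t^{-1}g_t$, the Sherman–Morrison formula gives

$$
z_t^2=\frac{c_t^2q_t}{1+\theta c_t^2q_t}.
$$

We call step $t$ *clipped* if $c_t<1$, in which case $z_t=C$. If $C\ge\theta^{-1/2}$, no step is clipped and (1) is plain full-matrix RMSProp. We write $R_t:=V_t^{1/2}$.

**Lemma 1 (Evolution of the preconditioner).** *Suppose $V_0\succeq\delta^2I$. Then $V_t\succeq\delta^2I$ for all $t$, and the following hold.*

*(i) If $\gamma:=\theta C^2\le\frac12$, then $V_{t+1}\preceq(1+\gamma)^2V_t$ and $R_{t+1}\preceq(1+\gamma)R_t$.*

*(ii) If $\theta\le\frac12$, then $\log\det V_{t+1}-\log\det V_t\ge\theta(z_t^2-2d)$.*

*(iii) If $C<\infty$, then for every $u\in\mathbb R^d$ we have $|\langle h_t,u\rangle|\le C\|u\|_{V_{t+1}}$ and*

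$$
\|u\|_{V_{t+1}}\le e^{-\theta/2}\|u\|_{V_t}+\theta\bigl(C|\langle h_t,u\rangle|+\delta\|u\|\bigr).\tag{2}
$$

Although $V_t$ averages squares, the right side of (2) is linear in $|\langle h_t,u\rangle|$. This effect of clipping lets us control the preconditioner by a regret inequality.

## 3 Faster Rates on Every Convex Function

### 3.1 Halving the Error

**Theorem 1 (One stage).** *Let $\ell>0$. Suppose that $S_\ell$ has diameter at most $D$ and that all subgradients at points of $S_{2\ell}$ have norm at most $G$. Let $m$ and $\Lambda$ be positive integers, set $C=2\sqrt d$ and $\theta=1/(2mC^2)$, and let $M\ge\sqrt{G^2+\delta^2}$. Assume*

$$
\Lambda\ge\log\frac{4mM}{\delta},\qquad
\alpha\le\frac{\ell}{48C^3\Lambda^2G},\qquad
m\ge\frac{1000D}{\alpha C},\qquad
\delta\le\frac{\ell}{560CD}.\tag{3}
$$

*Run (1) with constant learning rate $\alpha$ from any state with $f(x_0)\le\ell$ and $\delta^2I\preceq V_0\preceq M^2I$. After $n=6C^2\Lambda m$ steps,*

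$$
f(x_n)\le\ell/2\qquad\text{and}\qquad\delta^2I\preceq V_n\preceq M^2I .
$$

With the largest admissible $\alpha$ and the smallest admissible $m$, the stage has length $n=O(d^2\Lambda^3GD/\ell)$.

**A straight valley.** Consider $f(a,b)=|a|+\sigma|b|$ at a level of order $\sigma\ll1$, where the aspect ratio is of order $1/\sigma$. Oscillation across the valley limits the step length to order $\sigma$. GD directs a fraction $\sigma$ of each step along the valley, so it needs order $1/\sigma^2$ steps. RMSProp gives both directions comparable weight and needs order $1/\sigma$. Theorem 1 shows that this gain survives in valleys that bend, have asymmetric walls, or change shape from one level to the next.

**Idea of the proof.** We track the diameter $N_t$ of a slightly lower sublevel set $S$ in the norm $\|\cdot\|_{V_t}$. The square root enters through

$$
\|u\|_{R_t}^2=\langle u,R_tu\rangle\le\|u\|\,\|u\|_{V_t}.\tag{4}
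$$

This bounds the initial term in the regret against any point of $S$ by $O(DN_t/\alpha)$, however ill-conditioned $V_t$ is. As long as the iterates stay outside $S$, every term of that regret is nonnegative. The regret therefore also bounds $\sum_t|\langle h_t,u\rangle|$ for every chord $u$ of $S$.

By (2), new gradients then add less to $N_t$ than forgetting removes, and $N_t$ falls to the damping level. From that point on every step is clipped, so $\det V_t$ grows geometrically. Since $V_t$ is bounded, the iterates cannot stay at their level.

### 3.2 Convergence Rates

Let $\Delta\ge f(x_0)$ and $0<\varepsilon<\Delta$. Set $K:=\lceil\log_2(\Delta/\varepsilon)\rceil$ and $\ell_k:=2^{-k}\Delta$. For three classes of convex functions, define $D_k$ and $A$ as follows.

| Class | $D_k$ | $A$ |
|---|---|---|
| (i) $G$-Lipschitz, $\operatorname{diam}S_\Delta\le D$ | $D$ | $GD/\varepsilon$ |
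| (ii) $L$-smooth, $\operatorname{diam}S_\Delta\le D$ | $D$ | $2\sqrt{LD^2/\varepsilon}$ |
| (iii) $L$-smooth, $\mu$-quadratic growth | $2\sqrt{2\ell_k/\mu}$ | $4\sqrt{2\kappa}$ |

**Theorem 2 (Square-root rates).** *In each of the three classes, choose*

$$
C=2\sqrt d,\qquad
\Lambda=\Bigl\lceil4\log\frac{10^5dA\Delta}{\varepsilon}\Bigr\rceil,\qquad
m=\lceil48000\,C^2\Lambda^2A\rceil,
$$

$$
\theta=\frac1{2mC^2},\qquad
\delta=\frac{\varepsilon}{560CD_0},\qquad
n=6C^2\Lambda m .
$$

*Use $\alpha_t=D_k/(48C^3\Lambda^2A)$ for $kn\le t<(k+1)n$. Then $f(x_T)\le\varepsilon$ for*

$$
T=Kn=O(d^2A\Lambda^4).
$$

In classes (i) and (ii) the learning rate is constant and $\Lambda=O(\log(2dA))$. In class (iii) the learning rate is divided by $\sqrt2$ after each stage. We have not optimized the constants or the logarithms.

**Remark 1 (Linear convergence).** In class (iii), the damping can be decreased together with the learning rate. The iteration count then becomes $O\bigl(d^2\sqrt\kappa\,\log^3(2d\kappa)\,\lceil\log_2(\Delta/\varepsilon)\rceil\bigr)$.

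**Comparison with earlier bounds.** The bound in class (iii) improves on that of GD once $\kappa$ exceeds $d^4$ by a polylogarithmic factor. It has the same exponent of $\kappa$ as the bound of Das et al. (2024) for diagonally dominant quadratics. At the price of a full matrix and an extra factor $\sqrt d$, it holds for every smooth strongly convex function.

> Full-matrix RMSProp with clipping halves the error in a number of steps that is linear in the aspect ratio of the sublevel set. The classical bound for GD is quadratic in the same quantity.

## 4 Limits of the Square-Root Preconditioner

### 4.1 Matching Lower Bounds

In fixed dimension, oracle lower bounds do not exclude linear convergence, so we need an argument specific to (1). Fix $G,D>0$ and arbitrary $\theta$, $C$ and $\delta$. Call a schedule *admissible* if it is nonincreasing and the first step has length at most $D$ for every gradient of norm $G$. Define

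$$
\Gamma:=\min\Bigl\{\sqrt2\,C,\ 2\sqrt{2+\log(1+G^2/\delta^2)}\Bigr\}.
$$

**Theorem 3 (The exponents are optimal).** *Take an admissible schedule, $\sigma\in(0,\frac14]$, and an integer $1\le T\le1/(32\Gamma\sigma)$. There are a point $x_0\in\mathbb R^2$ and convex functions $\phi,\psi$ on $\mathbb R^2$ with the following properties. Both have minimum $0$ at the origin, and their sublevel sets through $x_0$ have diameter at most $7D$.*

*(i) $\phi$ is $G$-Lipschitz, and the run on $\phi$ satisfies $\phi(x_t)\ge\frac34\sigma GD$ for all $t\le T$.*

*(ii) $\psi$ is $L$-smooth with $L=2G/(\sigma D)$ and has quadratic growth with $\kappa=12/\sigma^2$. The run on $\psi$ satisfies $\psi(x_t)\ge\sigma^2LD^2/8$ and $\|x_t\|\ge\frac12\|x_0\|$ for all $t\le T$.*

Taking $\sigma=1/(32\Gamma T)$ gives errors $\Omega(GD/(\Gamma T))$ and $\Omega(LD^2/(\Gamma T)^2)$. It also shows that halving the distance to the minimizer can take $\Omega(\sqrt\kappa/\Gamma)$ steps. These bounds match the three classes of Theorem 2, with the caveat that $\psi$ has quadratic growth but is not strongly convex. For the threshold used in Theorem 2, $\Gamma\le4$.

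In the construction, the slope along a valley is visible only near its floor. While the steps are long, the iterates jump over the floor. Once the steps are short, they cannot cover the remaining distance in time.

### 4.2 Diagonal and Cumulative Preconditioners

*Diagonal RMSProp* is (1) with $h_th_t^\top$ replaced by its diagonal part.

**Proposition 1 (Diagonal preconditioning).** *Take an admissible schedule for diagonal RMSProp, $\sigma\in(0,\frac14]$, and an integer $1\le T\le1/(128\Gamma\sigma^2)$. There are a $G$-Lipschitz convex function $\chi$ on $\mathbb R^2$ with minimum $0$, a starting point whose sublevel set has diameter at most $7D$, and a choice of subgradients such that $\chi(x_t)\ge\frac34\sigma GD$ for all $t\le T$.*

The next statement quantifies the familiar observation that one large gradient slows AdaGrad down permanently. It is set in dimension one, where the full, diagonal and scalar versions coincide.

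**Proposition 2 (AdaGrad).** *Let $0<\mu<L$, $\delta\ge0$ and $0<\eta_t\le D$. There is an $L$-smooth, $\mu$-strongly convex function on $\mathbb R$, minimized at $0$, on which the iteration*

$$
x_{t+1}=x_t-\eta_t\,g_t\Big/\sqrt{\delta^2+\textstyle\sum_{s\le t}g_s^2},\qquad x_0=2D,
$$

*satisfies $x_t\ge\frac12(1-1/\kappa)^tx_0$ for all $t$.*

> Under admissible schedules, the square-root preconditioner can halve the exponents of GD and no more. Its diagonal version does not achieve this on Lipschitz problems, and AdaGrad does not achieve it on smooth ones.

## 5 Conclusion

We determined the worst-case exponents of momentum-free full-matrix RMSProp with clipping on convex problems in fixed dimension. The optimal errors are of order $1/T$ and $1/T^2$, and the optimal iteration count under quadratic growth is of order $\sqrt\kappa$, all up to logarithms.

The upper bounds use exact gradients, clipping, and parameters tuned to the problem class. The lower bounds also cover the unclipped method, but we do not know whether that method attains them. The best dependence on $d$, the effect of gradient noise, and the power of non-monotone schedules also remain open.

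## References

- N. Agarwal, B. Bullins, X. Chen, E. Hazan, K. Singh, C. Zhang, Y. Zhang. Efficient full-matrix adaptive regularization. ICML, 2019.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
- R. Das, N. Agarwal, S. Sanghavi, I. S. Dhillon. Towards quantifying the preconditioning effect of Adam. arXiv:2402.07114, 2024.
- A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 2015.
- T. Huang, Z. Zhu, G. Jin, L. Liu, Z. Wang, S. Liu. SPAM: Spike-aware Adam with momentum reset for stable LLM training. ICLR, 2025.
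- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.
- F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS, 2023.
- K. Y. Levy, A. Yurtsever, V. Cevher. Online adaptive methods, universality and acceleration. NeurIPS, 2018.
- H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
- N. Shazeer, M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. ICML, 2018.
- N. Z. Shor. Utilization of the operation of space dilatation in the minimization of convex functions. Cybernetics, 1970.
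- T. Tieleman, G. Hinton. Lecture 6.5: RMSProp. Neural Networks for Machine Learning, Coursera, 2012.
- S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.
- Y. Xie, X. Wu, R. Ward. Linear convergence of adaptive stochastic gradient descent. AISTATS, 2020.
- D. B. Yudin, A. S. Nemirovski. Informational complexity and efficient methods for the solution of convex extremal problems. Matekon, 1976.

## Guide to the Proofs

| Result | Appendix |
|---|---|
| Lemma 1 (evolution of the preconditioner) | A |
| Theorem 1 (one stage) | B.1, B.2 |
| Theorem 2 and Remark 1 (rates) | B.3 |
| Theorem 3 (lower bounds) | C.1, C.2 |
| Propositions 1 and 2 (diagonal RMSProp, AdaGrad) | C.3 |

## A Proofs for Section 2

*Proof of Lemma 1.* If $V_t\succeq\delta^2I$, then $\delta^2I\preceq U_t\preceq V_t$, and so $V_{t+1}\succeq\delta^2I$. The definition of $z_t$ gives $h_th_t^\top\preceq z_t^2V_{t+1}$.

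(i) We have $V_{t+1}\preceq V_t+\gamma V_{t+1}$, and $(1-\gamma)^{-1}\le(1+\gamma)^2$ for $\gamma\le\frac12$. The bound on $R_{t+1}$ follows because the square root is operator monotone.

(ii) The matrix determinant lemma gives

$$
(1-\theta z_t^2)\det V_{t+1}=\det U_t\ge(1-\theta)^d\det V_t .
$$

Take logarithms, and use $-\log(1-\theta z_t^2)\ge\theta z_t^2$ and $\log(1-\theta)\ge-2\theta$.

(iii) Put $X:=\|u\|_{V_{t+1}}$. Then $|\langle h_t,u\rangle|\le CX$ and $\delta\|u\|\le X$, so

$$
X^2=(1-\theta)\|u\|_{V_t}^2+\theta\langle h_t,u\rangle^2+\theta\delta^2\|u\|^2\le a^2+bX,
$$

where $a=e^{-\theta/2}\|u\|_{V_t}$ and $b=\theta(C|\langle h_t,u\rangle|+\delta\|u\|)$. This implies $X\le a+b$. ∎

## B Proofs for Section 3

In B.1 and B.2 we work under the assumptions of Theorem 1. We continue the run with learning rate $\alpha$ at step $n$, which affects neither $x_n$ nor $V_n$. Write

$$
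f_t:=f(x_t),\qquad\gamma:=\theta C^2=\frac1{2m},\qquad J:=6C^2\Lambda,\qquad\xi:=\alpha CG,\qquad\rho:=2\Lambda\xi .
$$

Then $n=Jm$ and $(1+\gamma)^m<2$. By (3),

$$
J\xi\le J\rho\le\ell/4,\qquad\xi\le\ell/8.\tag{5}
$$

### B.1 Regret and Approximate Monotonicity

Suppose $\|g_t\|\le G$, and let $y\in\mathbb R^d$. Expanding the update gives

$$
\|x_{t+1}-y\|_{R_{t+1}}^2=\|x_t-y\|_{R_{t+1}}^2-2\alpha\langle h_t,x_t-y\rangle+\alpha^2\langle h_t,R_{t+1}^{-1}h_t\rangle .
$$

The last term is at most $\alpha^2\|h_t\|C\le\alpha c_t\xi$. By Lemma 1(i), the first term on the right is at most $(1+\gamma)\|x_t-y\|_{R_t}^2$. Divide by $(1+\gamma)^{t+1-k}$ and sum. Whenever $g_k,\dots,g_r$ have norm at most $G$, we obtain

$$
2\alpha\sum_{t=k}^{r}\frac{c_t}{(1+\gamma)^{t+1-k}}\Bigl(\langle g_t,x_t-y\rangle-\frac\xi2\Bigr)\le\|x_k-y\|_{R_k}^2.\tag{6}
$$

The next lemma adapts the suffix-averaging argument of Shamir and Zhang (2013) to weights that may change abruptly.

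**Lemma 2 (The error rises little).** *If $0\le s\le t\le n$ and $t-s\le m$, then $f_t\le f_s+\rho$. Consequently, $f_t\le f_s+\ell/4$ for all $0\le s\le t\le n$, and $f_t\le\frac54\ell$.*

*Proof.* The consequences follow by chaining at most $J$ instances of the first claim and using (5). We prove the first claim by induction on $t$. It is trivial for $t=0$. Assume it for all earlier times, so that $f_j\le\frac54\ell$ for $j<t$.

*Step 1: one step raises $f$ by at most $\xi$.* Let $j<t$ and suppose $f_{j+1}>f_j+\xi$. Since $f_j+\xi<2\ell$, some point $y$ of the segment $[x_j,x_{j+1}]$ satisfies $f_j+\xi<f(y)\le2\ell$. A subgradient at $y$ then gives $f(y)-f_j\le G\|y-x_j\|\le\xi$, a contradiction. Hence $f_{j+1}\le f_j+\xi$ for $j<t$, and $\|g_j\|\le G$ for $j\le t$.

A clipped step has $C=z_j\le c_jG/\delta$. Therefore $c_j\ge\delta/M$ for all $j\le t$.

*Step 2: suffix averages.* For $s\le k\le t$, define

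$$
p_k:=\frac{c_k}{(1+\gamma)^{k}},\qquad W_k:=\sum_{j=k}^tp_j,\qquad\bar f_k:=\frac1{W_k}\sum_{j=k}^tp_jf_j .
$$

Apply (6) with $y=x_k$ and $r=t$. Since $\langle g_j,x_j-x_k\rangle\ge f_j-f_k$, we get $\bar f_k\le f_k+\xi/2$. For $k<t$, Step 1 then gives $\bar f_{k+1}\le f_k+\frac32\xi$, and so

$$
\bar f_{k+1}-\bar f_k=\frac{p_k}{W_k}\bigl(\bar f_{k+1}-f_k\bigr)\le\frac32\xi\,\frac{p_k}{W_k}\le\frac32\xi\log\frac{W_k}{W_{k+1}} .
$$

*Step 3: summation.* We have

$$
\frac{W_s}{W_t}\le(m+1)(1+\gamma)^m\frac M\delta\le\frac{4mM}\delta\le e^\Lambda .
$$

Therefore $f_t=\bar f_t\le f_s+\frac12\xi+\frac32\xi\Lambda\le f_s+\rho$. ∎

### B.2 Proof of Theorem 1

By Lemma 2, $\|g_t\|\le G$ for $t\le n$. Each $V_{t+1}$ is a convex combination of $V_t$ and $\delta^2I+h_th_t^\top$, so $\delta^2I\preceq V_t\preceq M^2I$ for $t\le n$.

If $f_s\le\ell/4$ for some $s\le n$, Lemma 2 gives $f_n\le\ell/2$. Assume for contradiction that

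$$
\ell/4<f_t\le5\ell/4\qquad\text{for all }t\le n.\tag{7}
$$

Let $S:=S_{\ell/8}$ and $N_t:=\max_{v,v'\in S}\|v-v'\|_{V_t}$.

*Step 1: geometry of the sublevel sets.* For every $v\in S$ and $t\le n$,

$$
\langle g_t,x_t-v\rangle\ge\ell/8,\qquad x_t-v\in10(S-S),\qquad\|x_t-v\|\le\tfrac54D.\tag{8}
$$

The first claim is the subgradient inequality combined with (7). For the second, convexity and (7) show that $w:=x^\star+\frac1{10}(x_t-x^\star)$ lies in $S$, and

$$
x_t-v=10\Bigl(w-\bigl(\tfrac9{10}x^\star+\tfrac1{10}v\bigr)\Bigr).
$$

For the third, contraction toward $x^\star$ by the factor $\frac45$ maps both $x_t$ and $v$ into $S_\ell$. Combining (4) and (8) gives

$$
\|x_t-v\|_{R_t}^2\le\tfrac{25}2DN_t.\tag{9}
$$

*Step 2: windows.* For $0\le j<J$, define

$$
b_j:=f_{jm}-\min_{jm\le t\le(j+1)m}f_t,\qquad\lambda_j:=\min\Bigl\{1,\frac{16(b_j+\xi)}\ell\Bigr\}>0 .
$$

Lemma 2 gives $b_j\le f_{jm}-f_{(j+1)m}+\rho$. By (5) and (7), $\sum_jb_j\le f_0-f_n+J\rho\le\ell$. Using $J\xi\le\ell/4$, we conclude that

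$$
\sum_{j<J}\lambda_j\le20.\tag{10}
$$

*Step 3: gradients along chords of $S$.* Fix $j$, and abbreviate $k=jm$, $b=b_j$ and $\lambda=\lambda_j$. For $v\in S$, let $y:=x_k+\lambda(v-x_k)$. If $k\le t<k+m$, then $\langle g_t,x_t-x_k\rangle\ge f_t-f_k\ge-b$. Hence

$$
\langle g_t,x_t-y\rangle-\frac\xi2\ \ge\ \lambda\langle g_t,x_t-v\rangle-(1-\lambda)b-\frac\xi2\ \ge\ \frac\lambda2\langle g_t,x_t-v\rangle .
$$

The last inequality uses (8) and $(1-\lambda)b+\xi/2\le\lambda\ell/16$. The latter follows from the definition of $\lambda$ if $\lambda<1$, and from (5) if $\lambda=1$.

Now apply (6) with $r=k+m-1$. All terms are nonnegative, and all discount factors are at least $\frac12$. Together with (9), this gives

$$
\frac{\alpha\lambda}2\sum_{t=k}^{k+m-1}\langle h_t,x_t-v\rangle\le\lambda^2\|x_k-v\|_{R_k}^2\le\frac{25}2\lambda^2DN_k .
$$

For $v,v'\in S$, the number $\langle h_t,v-v'\rangle$ is the difference of the nonnegative numbers $\langle h_t,x_t-v'\rangle$ and $\langle h_t,x_t-v\rangle$. Therefore

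$$
\sum_{t=k}^{k+m-1}|\langle h_t,v-v'\rangle|\le\frac{50\lambda DN_k}\alpha.\tag{11}
$$

*Step 4: the diameter $N_t$ contracts.* Put $\omega:=m\theta/2=1/(4C^2)\le\frac1{16}$. The third condition in (3) says that $50\theta CD/\alpha\le\frac1{40}$. Iterate (2) over the window with $u=v-v'$, apply (11), and maximize over $v$ and $v'$. Since $e^\omega\le\frac43$, we obtain

$$
N_{(j+1)m}\le\Bigl(e^{-\omega}+\frac{\lambda_j}{40}\Bigr)N_{jm}+2\omega\delta D\le e^{-\omega+\lambda_j/30}N_{jm}+2\omega\delta D .
$$

By (10), the product of all the factors $e^{\lambda_j/30}$ is at most $e^{2/3}<2$. Also $N_0\le MD$ and $\omega/(1-e^{-\omega})\le1+\omega$. Unrolling the recursion gives

$$
N_{jm}\le2e^{-j\omega}MD+\frac{4\omega\delta D}{1-e^{-\omega}}\le2e^{-j\omega}MD+5\delta D .
$$

For $j\ge4C^2\Lambda$ we have $e^{-j\omega}\le e^{-\Lambda}\le\delta/M$, so $N_{jm}\le7\delta D$. By Lemma 1(i), $N_t$ grows by a factor of at most $2$ within a window. Hence

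$$
N_t\le14\delta D\qquad\text{for }4C^2\Lambda m\le t\le n.\tag{12}
$$

*Step 5: all late steps are clipped.* Let $4C^2\Lambda m\le t<n$ and suppose $h_t=g_t$. Then (7), Lemma 1(iii), (8), (12) and (3) give

$$
\frac\ell4<f_t\le\langle h_t,x_t-x^\star\rangle\le C\|x_t-x^\star\|_{V_{t+1}}\le10CN_{t+1}\le140C\delta D\le\frac\ell4,
$$

which is impossible. So each of these $2C^2\Lambda m=\Lambda/\theta$ steps is clipped and has $z_t^2=4d$.

By Lemma 1(ii), $\log\det V_t$ increases by at least $2d\Lambda$ over these steps. But $\delta^2I\preceq V_t\preceq M^2I$ limits the increase to $2d\log(M/\delta)<2d\Lambda$. This contradicts (7) and proves the theorem. ∎

### B.3 Proofs of Theorem 2 and Remark 1

*Proof of Theorem 2.* Let $G_k:=G$ in class (i), and $G_k:=2\sqrt{L\ell_k}$ in classes (ii) and (iii). For $0\le k<K$, we have $\ell_k>\varepsilon$ and $\operatorname{diam}S_{\ell_k}\le D_k\le D_0$. Subgradients on $S_{2\ell_k}$ have norm at most $G_k\le G_0$. Moreover,

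$$
1\le G_kD_k/\ell_k\le A .
$$

The lower bound is the subgradient inequality at a point where $f=\ell_k$, and the upper bound is read off the table. In particular, $\Delta/\varepsilon\le A$ in class (i) and $\Delta/\varepsilon\le A^2$ in class (ii).

Take $M:=2G_0$. Since $\delta\le G_0$, we have $M^2\ge G_k^2+\delta^2$. The last three conditions in (3) hold for $(\ell_k,D_k,G_k)$ by the choice of $\alpha_t$, $m$ and $\delta$.

For the first condition, let $P:=10^5dA\Delta/\varepsilon$. Then $m\le2\cdot10^5d\Lambda^2A$ and $M/\delta\le2240\sqrt d\,A\Delta/\varepsilon$, so $4mM/\delta\le P^2\Lambda^2$. Because $\Lambda\ge4\log P\ge46$, both $P^2$ and $\Lambda^2$ are at most $e^{\Lambda/2}$.

Theorem 1 now applies to the stages one after another and gives $f(x_{Kn})\le\ell_K\le\varepsilon$. Finally, $K\le\Lambda$ and $n=O(d^2A\Lambda^3)$. ∎

*Proof of Remark 1.* In stage $k$, use $\delta_k:=\ell_k/(560CD_k)$ and $M_k:=2G_k$, starting from $V_0=\delta_0^2I$. Then $M_k/\delta_k=1120CA$, so the computation above holds with $\Lambda=\lceil4\log(10^5dA)\rceil$.

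Since $\theta n=3\Lambda$, at the end of stage $k$ we have

$$
\delta_{k+1}^2I\preceq V\preceq\bigl(e^{-3\Lambda}M_k^2+G_k^2+\delta_k^2\bigr)I\preceq2G_k^2I=M_{k+1}^2I .
$$

This is the condition needed to start stage $k+1$. ∎

## C Proofs for Section 4

For Theorem 3 and Proposition 1, we divide $x$ and $\alpha_t$ by $D$, the objective by $GD$, and $\delta$ by $G$. We may thus assume $G=D=1$. Define

$$
\tau:=\min\{1,\theta T\},\qquad\zeta:=\min\{C,(\delta^2+\tau)^{-1/2}\}.
$$

### C.1 A Speed Limit and an Oscillating Trajectory

**Lemma 3 (Speed limit).** *Run full-matrix or diagonal RMSProp in dimension two for $T'\le T$ steps, with gradients of norm at most $1$. Then $\sum_{t<T'}z_t\le\Gamma\zeta T$.*

*Proof.* We have $z_t\le\min\{C,1/\delta\}$ and $\zeta\ge\min\{1,1/\delta\}/\sqrt2$. So $z_t\le\sqrt2C\zeta$, which proves the bound with $\sqrt2C$ in place of $\Gamma$.

Next, we claim that

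$$
\sum_{t<T'}z_t^2\le4T+\frac2\theta\log(1+\delta^{-2}).
$$

For $\theta>\frac12$ this follows from $z_t^2\le2/\theta$. For $\theta\le\frac12$, sum Lemma 1(ii) and use $V_{T'}\preceq(1+\delta^2)I$. In the diagonal case, the proof of Lemma 1(ii) applies to each coordinate separately.

With $B:=4+2\log(1+\delta^{-2})$, we conclude that

$$
\frac1T\sum_{t<T'}z_t^2\le\min\{C^2,\delta^{-2},B/\tau\}\le2B\zeta^2 .
$$

The Cauchy–Schwarz inequality gives the bound with $\sqrt{2B}$, the second term in the definition of $\Gamma$. ∎

We now use orthonormal coordinates $(a,b)$, with unit vectors $e_a$ and $e_b$. For the full-matrix method these are the standard coordinates. For the diagonal method, $e_a=(1,1)/\sqrt2$ and $e_b=(1,-1)/\sqrt2$.

Let $t_1$ be the first $t<T$ with $\alpha_t\zeta<8\sigma$, or $t_1=T$ if there is none.

**Lemma 4 (Oscillation).** *There are numbers $y_0,\dots,y_{t_1}\in[4\sigma,1]$ with the following property. If the objective has gradient $\operatorname{sign}(a)\,e_a$ at every point $(a,1)$ with $4\sigma\le|a|\le1$, then the run from $(y_0,1)$ satisfies $x_t=((-1)^ty_t,1)$ for $t\le t_1$.*

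*Proof.* *Step 1: the step lengths.* Feed the method any sequence of gradients $\pm e_a$. Then $e_a$ is an eigenvector of $U_t$, with an eigenvalue $u_t$ that does not depend on the signs. Let $\theta'=\theta$ for the full-matrix method and $\theta'=\theta/2$ for the diagonal one. Then $u_0=\delta^2$ and

$$
u_{t+1}=(1-\theta)(u_t+\theta'c_t^2)+\theta\delta^2,\qquad z_t=\min\{C,(u_t+\theta')^{-1/2}\}.
$$

The factor $c_t$ is a nondecreasing function of $u_t$, and $u_1\ge u_0$. By induction, the sequence $u_t$ is nondecreasing.

For $t<T$ we also have

$$
u_t+\theta'\le\delta^2+\sum_{j=0}^t\theta(1-\theta)^j\le\delta^2+\tau,
$$

so $z_t\ge\zeta$. The step lengths $s_t:=\alpha_tz_t$ are therefore nonincreasing. They satisfy $s_0\le1$ by admissibility, and $s_t\ge8\sigma$ for $t<t_1$.

*Step 2: the starting point.* Set $y_{t_1}:=4\sigma$, and $y_t:=s_t-y_{t+1}$ for $t<t_1$. Since the $s_t$ are nonincreasing and at least $8\sigma$, backward induction gives

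$$
4\sigma\le y_t\le s_t-4\sigma\qquad\text{for }t<t_1 .
$$

A step of length $s_t$ from $(\pm y_t,1)$ toward the line $a=0$ lands at $(\mp y_{t+1},1)$, which proves the claim. ∎

For $t\ge t_1$ we have $\alpha_t<8\sigma/\zeta$. By Lemma 3, as long as the gradients have norm at most $1$,

$$
\sum_{t_1\le t<T'}\|x_{t+1}-x_t\|\le8\sigma\Gamma T\qquad(T'\le T).\tag{13}
$$

### C.2 Proof of Theorem 3

*Part (i).* Let

$$
\phi(a,b):=\max\{|a|,\ \sigma|b|,\ |b|-2\}.
$$

This function is convex and $1$-Lipschitz, and it satisfies the hypothesis of Lemma 4. Start from $x_0=(y_0,1)$. Then $\phi(x_0)\le1$, and $\{\phi\le1\}\subseteq[-1,1]\times[-3,3]$ has diameter less than $7$.

The coordinate $b$ equals $1$ until time $t_1$. By (13), it changes by at most $8\sigma\Gamma T\le\frac14$ afterwards. Hence $\phi(x_t)\ge\frac34\sigma$ for $t\le T$.

*Part (ii).* We smooth $\phi$ by infimal convolution, a standard device in lower bounds (see Guzmán and Nemirovski, 2015). Define

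$$
\phi_\sigma(x):=\min_y\Bigl\{\phi(y)+\frac{\|x-y\|^2}{2\sigma}\Bigr\},\qquad
\psi(x):=\phi_\sigma(x)+\tfrac12(\|x\|-2)_+^2 .
$$

The Moreau envelope $\phi_\sigma$ is convex, $1$-Lipschitz and $(1/\sigma)$-smooth, and $\phi-\sigma/2\le\phi_\sigma\le\phi$. Thus $\psi$ is convex and $L$-smooth with $L=2/\sigma$, and its minimum is $\psi(0)=0$. Also $\psi(x_0)\le1$, and $\{\psi\le1\}$ lies in the ball of radius $2+\sqrt2<\frac72$.

*Quadratic growth.* We have $\phi(x)\ge\sigma\|x\|/\sqrt2$. Taking Moreau envelopes of both sides gives

$$
\phi_\sigma(x)\ge\min\Bigl\{\frac{\|x\|^2}{2\sigma},\ \frac{\sigma\|x\|}{2\sqrt2}\Bigr\}.
$$

This is at least $\sigma\|x\|^2/12$ when $\|x\|\le4$. When $\|x\|\ge4$, the second term of $\psi$ is at least $\|x\|^2/8$. So $\psi$ has quadratic growth with $\mu=\sigma/6$, and $\kappa=12/\sigma^2$.

*The trajectory.* If $4\sigma\le|a|\le1$, the minimum defining $\phi_\sigma(a,1)$ is attained at $(a-\sigma\operatorname{sign}(a),1)$, where $\nabla\phi=\operatorname{sign}(a)\,e_a$. So $\psi$ satisfies the hypothesis of Lemma 4.

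On the ball of radius $2$, $\|\nabla\psi\|\le1$. Since $\|x_{t_1}\|\le\sqrt2$, induction with (13) shows that the iterates from time $t_1$ to time $T$ stay within $\frac14$ of $x_{t_1}$, and hence in this ball. Thus $b\ge\frac34$ at all times $t\le T$, and

$$
\psi(x_t)\ge\frac34\sigma-\frac\sigma2=\frac{\sigma^2L}8,\qquad\|x_t\|\ge\frac34\ge\frac12\|x_0\|. \qquad\blacksquare
$$

### C.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* In the rotated coordinates, let

$$
\chi(a,b):=\max\bigl\{|a|,\ \tfrac12|a|+\sigma|b|,\ |b|-2\bigr\},
$$

and let the oracle return the gradient of an active affine piece. The function is $1$-Lipschitz and satisfies the hypothesis of Lemma 4. Its sublevel set through $(y_0,1)$ lies in $[-1,1]\times[-3,3]$.

While $|b-1|\le\frac14$, every returned gradient is $\pm e_a$ or $\pm\frac12e_a+\sigma e_b$. Put $r:=(1+2\sigma)/(1-2\sigma)$. The two standard coordinates of such a gradient have the same sign, and their ratio lies in $[1/r,r]$.

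The two diagonal entries of $V_{t+1}$ therefore have a ratio in $[r^{-2},r^2]$, and their square roots have a ratio in $[1/r,r]$. Consequently, the two standard coordinates of the step have the same sign and a ratio in $[r^{-2},r^2]$. The step thus changes $b$ by at most its length times

$$
\frac{r^2-1}{r^2+1}=\frac{4\sigma}{1+4\sigma^2}\le4\sigma .
$$

By Lemma 4, (13) and induction, $|b-1|\le32\sigma^2\Gamma T\le\frac14$ up to time $T$. Hence $\chi(x_t)\ge\frac34\sigma$. ∎

*Proof of Proposition 2.* Let

$$
f(x):=\frac\mu2x^2+\frac{L-\mu}2(|x|-D)_+^2 .
$$

Since $f'(2D)\ge LD$ and $\eta_t\le D$, every AdaGrad step is a gradient step of size at most $1/L$. For $x\ge0$ we have $f'(x)\ge0$ and

$$
x-f'(x)/L=(1-1/\kappa)\min\{x,D\}.
$$

Induction gives $x_t\ge(1-1/\kappa)^tD$, which is the claim. ∎
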